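# Deterministic Polynomial-Time Uncertainty Propagation in Fixed-Depth, Norm-Bounded Analytic Message Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-free methods propagate Gaussian feature uncertainty through message passing neural networks (MPNNs) by closing the moment equations, which introduces an error that the user cannot prescribe. We show that every prescribed accuracy can be reached deterministically in polynomial time. We assume fixed depth, bounded absolute row sums in each layer, bounded feature variances, and nonlinearities that are analytic with bounded derivatives on a complex strip. Degrees and feature correlations are unrestricted. The algorithm computes output means and covariances to additive error $\epsilon$, in time nearly linear in the size of the network and polynomial in $1/\epsilon$. The degree of the polynomial is large and depends on the fixed parameters. The result covers mean-aggregation networks with `tanh`, `sigmoid`, `GELU` or `softplus`, and extends to layer-normalized softmax attention of fixed width. It gives sound sampling-free versions of Gaussian smoothing certificates, up to any fixed slack in the logit margin. Finally, we show that extending the guarantee to `ReLU`, or to symmetric degree normalization on all trees, would derandomize constant-depth threshold circuits.

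## 1 INTRODUCTION

When the node features of a graph are uncertain, the output of a Message Passing Neural Network (MPNN) is a random variable. Its moments quantify the uncertainty of a prediction, and its tails determine whether the prediction can be certified as robust. Monte Carlo sampling estimates these quantities to error $\epsilon$ with about $\epsilon^{-2}$ forward passes, but its guarantees hold only with some confidence.

Chernikova et al. (2026) proposed to avoid sampling. They model features as Gaussian, allow correlations within and between nodes, and propagate two moments with Taylor and pseudo-Taylor expansions. They then convert the moments into robustness radii. The radii are valid when the moments are exact, but the propagated moments come without an error bound. This leaves the basic question of their approach open. *Can a deterministic algorithm propagate correlated feature uncertainty through a nonlinear MPNN with guaranteed error $\epsilon$, at a cost that is nearly linear in the graph and polynomial in $1/\epsilon$?*

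Raising the order of the expansion does not achieve this. Even for analytic nonlinearities, polynomial approximation to error $\epsilon$ generally needs a degree that grows with $1/\epsilon$, and moments of order $k$ on $n$ nodes have about $n^k$ entries. Tensor-product quadrature is exponential in the size of the receptive field.

We answer the question affirmatively for fixed-depth analytic networks with bounded row sums and bounded feature variances.

First, we compute the characteristic function of the output. A value at a frequency of $L_1$-norm $k$, required to accuracy $2^{-k}$, reduces to $2^{O(k)}$ values for the preceding layer at frequencies of norm $O(k)$. Taking $k$ logarithmic in the input size and in $1/\epsilon$ gives a polynomial-time algorithm.

Second, we use that algorithm to select a small set of representative neighbors for every unit. This makes the running time nearly linear, and yields both moments and certificates.

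Third, we show that removing the assumption on smoothness, on row sums, or on depth would solve an open derandomization problem.

**Contributions.**

- For the networks and noise just described, we give a deterministic fully polynomial additive approximation scheme for output means and covariances (Theorems 1 and 2). The covariance may be dense or singular, and the noise need not be small. To our knowledge, no such worst-case scheme was known, even for `tanh` networks with two hidden layers.
- For a fixed number of classes and any fixed margin slack, we compute rigorous lower bounds on classification probabilities at a cost of the same form. These give deterministic $L_2$ certificates (Theorem 3 and Corollary 1).
- We show that normalization matters. For the fixed-depth network $X\mapsto\tanh(SX)$, the scheme applies on every graph when $S$ takes neighborhood means. When $S$ is symmetrically normalized, constant accuracy on trees with correlated features is already as hard as derandomizing threshold circuits (Theorem 4).

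These are complexity results. The exponents are too large for the algorithm to compete with sampling in practice, and we report no experiments.

Section 2 defines the model. Section 3 states the algorithmic results and Section 4 the barriers. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2 BACKGROUND

We write $|\cdot|$ for the $L_1$-norm of a vector, $\|\cdot\|$ for a Euclidean, Hilbert or operator norm, and $\Phi$ for the standard normal distribution function.

**Analytic Gates.** Let $\Omega$ be $\mathbb R^q$, or a compact box in $\mathbb R^q$ with rational corners and nonempty interior. A function $g:\Omega\to\mathbb R$ is an *analytic gate* with parameters $\rho\in(0,1]$ and $\kappa\ge1$ if two conditions hold.

1. It extends holomorphically to the points of $\mathbb C^q$ at $L_\infty$-distance less than $\rho$ from $\Omega$, and its first partial derivatives are bounded by $\kappa$ there.
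2. It can be evaluated at a rational point to error $\delta$ in time polynomial in $1/\delta$ and the length of the point.

Examples on $\mathbb R^q$ are the identity, `tanh`, `sigmoid`, `GELU`, `softplus`, the coordinates of softmax, and log-sum-exp. Throughout, $\mathcal G$ is a fixed finite family of analytic gates with common parameters $\rho,\kappa$ and arities at most $q$.

**Networks.** A network of depth $L$ has units on levels $0,\dots,L$. Level $0$ holds the input coordinates, $h_i(x)=x_i$. A unit $u$ on level $l\ge1$ computes

$$h_u=g_u(z_u),\qquad z_u=b_u+\sum_{w\text{ on level }l-1}a_{uw}h_w,\qquad \sum_w|a_{uw}|\le B. \tag{1}$$

Here $g_u\in\mathcal G$, and $b_u$ and $a_{uw}$ are vectors whose dimension is the arity of $g_u$. We call $B$ the *row bound*.

If $g_u$ is defined on a box, we require that $b_u=0$ and that each coordinate of $z_u$ is a convex combination of units whose gates take values in the corresponding side of the box. The *size* $m$ is the number of units plus the number of nonzero $a_{uw}$.

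**Graph Convolutional Networks.** A Graph Convolutional Network (GCN) on a graph $(V,E)$, with adjacency matrix $A$ and degree matrix $D$, iterates

$$X^{(l+1)}=\sigma\big(SX^{(l)}W^{(l)}\big). \tag{2}$$

We consider the two structural update matrices

$$S_{\rm mean}=(I+D)^{-1}(I+A),\qquad S_{\rm sym}=(I+D)^{-1/2}(I+A)(I+D)^{-1/2}.$$

The second is the choice of Kipf and Welling (2017) and of Chernikova et al. (2026).

For analytic $\sigma$, a fixed GCN is a network of size $O(|V|+|E|)$. Its row bound is the largest row sum of $S$ times the largest absolute column sum of a weight matrix. For $S_{\rm mean}$ this does not depend on the graph. For $S_{\rm sym}$ it is bounded on graphs whose adjacent degrees have bounded ratio, however large the degrees are. Residual connections and multilayer message functions also fit (1), by adding identity gates and units indexed by edges.

**Attention.** Layer normalization with a positive regularizer is bounded and holomorphic on a sufficiently thin strip. Suppose that queries, keys and values are fixed affine functions of layer-normalized features of fixed width. Then the exponentiated score of an edge, and its product with a value coordinate, are analytic gates of the features at the two endpoints. They take values in $[1/M,M]$ and $[-M,M]$, respectively, for some constant $M$.

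Softmax attention is the ratio of their neighborhood means, and division is an analytic gate on $[-M,M]\times[1/M,M]$. Such attention layers therefore fit (1), with $\mathcal G$ and $B$ independent of the graph.

**Feature Uncertainty.** The concatenated input features are

$$\boldsymbol\xi\sim\mathcal N(\mu,\Sigma),\qquad \Sigma_{ii}\le s^2\ \text{ for all } i. \tag{3}$$

Nothing else is assumed about $\mu$ or the positive semidefinite matrix $\Sigma$. We take $B$, $s$ and $\kappa$ to be positive integers.

**Computational Model.** All data are rational, and we count bit operations with random access to the input. In Theorems 2 and 3, numerators and denominators have at most $\beta\ge\log_2m$ bits, and the coefficients of each unit share a denominator. Entries of $\Sigma$ are looked up only when needed. The irrational entries of $S_{\rm sym}$ are rounded first; at fixed depth, $O(\beta+\log(1/\epsilon))$ bits suffice.

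## 3 DETERMINISTIC PROPAGATION AND CERTIFICATION

### 3.1 Characteristic Function Propagation

Let $h^{(l)}$ be the vector of units on level $l$.

**Theorem 1.** *There is a deterministic algorithm with the following guarantee. Its input is a network (1) over $\mathcal G$, a distribution (3), and a vector $\omega$, of total encoding length $\mathcal I$, together with an integer $k\ge\max\{1,|\omega|\}$. It computes*

$$\mathbb E\exp\big(\mathrm i\langle\omega,h^{(L)}(\boldsymbol\xi)\rangle\big)$$

*to additive error $2^{-k}$ in time $(2^k\mathcal I)^{a}$, where*

$$a=(2+B+s)^{O(L^2)}. \tag{4}$$

*If all gates are bounded functions, one can take $a=(2+B+s)^{O(L)}$. The implied constants depend only on $\mathcal G$.*

The proof is in Appendix D. It works from the output toward the input, where the characteristic function is explicit. Each level takes three steps.

1. **Split.** We replace the Gaussian by a mixture of $2^{O(k)}$ narrower Gaussians. Under each component, the $\omega$-weighted mean square fluctuation of the pre-activations is $O(1)$, except with exponentially small probability.
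2. **Expand.** We expand each gate in trigonometric sums of increasing accuracy, and truncate the exponential by the *total* accuracy level of a term. The weighted bound from the first step makes total level $O(k)$ sufficient.
3. **Thin.** The expansion contains products of $O(k)$ long sums. We multiply one factor at a time and greedily reduce each partial product to $2^{O(k)}$ terms. The inner products needed for this are values of the characteristic function of the preceding level.

The first two steps keep the order at $O(k)$, although individual pre-activations can fluctuate by $\sqrt k$ at this probability scale. The third step removes the $n^{k}$ cost of working at that order.

### 3.2 Moments Propagation

**Theorem 2.** *Consider networks (1) over $\mathcal G$ with inputs (3), and let $\epsilon\in(0,1/2]$. After deterministic preprocessing in time $m(\beta/\epsilon)^a$, the mean of any unit, and the covariance of any two units on the same level, can be computed deterministically to additive error $\epsilon$ in time $(\beta/\epsilon)^a$. The exponent $a$ satisfies the same bounds as in Theorem 1.*

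The proof is in Appendix E. Take a fixed analytic GCN with $S_{\rm mean}$, bounded feature variances, and data of logarithmic precision. On every graph, the mean vectors and covariance matrices of the individual node embeddings are then all obtained in total time

$$(|V|+|E|)\cdot\mathrm{poly}(\log|V|,\,1/\epsilon).$$

The same holds for the attention networks of Section 2. For a fixed number of classes, one more level gives the expected softmax scores and the expected cross-entropy loss.

### 3.3 Adversarial Robustness Certification

Suppose that the logits $h_{v,y}$ of a node $v$ are units on level $L$. For a candidate class $y^\star$, define the margin

$$M_v=\min_{y\ne y^\star}\big(h_{v,y^\star}(\boldsymbol\xi)-h_{v,y}(\boldsymbol\xi)\big).$$

**Theorem 3.** *Fix $\mathcal G,L,B,s$, the number of classes, and a rational slack $\eta\in(0,1]$. There is a constant $a'$ such that, for $\epsilon\in(0,1/2]$, the following holds after deterministic preprocessing in time $m(\beta/\epsilon)^{a'}$. Given $v$, $y^\star$ and a $\beta$-bit rational $t$, one can deterministically compute, in time $(\beta/\epsilon)^{a'}$, a number $\underline p$ with*

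$$\mathbb P(M_v>t+\eta)-\epsilon\ \le\ \underline p\ \le\ \mathbb P(M_v>t). \tag{5}$$

**Corollary 1.** *Let $\underline p$ be as in Theorem 3.*

*(i) Let $t\ge0$, and let the logit vector of $v$ be $\bar C$-Lipschitz in the $L_2$-norm. With probability at least $\underline p$ over $\boldsymbol\xi$, the prediction at $\boldsymbol\xi+\Delta$ is $y^\star$ for every $\|\Delta\|\le t/(\sqrt2\,\bar C)$.*

*(ii) Let $t=0$, let $\Sigma$ be invertible, and suppose $\underline p>1/2$. Then $y^\star$ is the most probable prediction under $\mathcal N(\mu+\Delta,\Sigma)$ whenever $\|\Sigma^{-1/2}\Delta\|<\Phi^{-1}(\underline p)$.*

Both proofs are in Appendix E. Part (i) is the type of certificate studied by Chernikova et al. (2026), with (5) in place of approximate moments and Cantelli's inequality. Part (ii) is the certificate of Cohen et al. (2019), without a sampling failure probability. The slack $\eta$ can make either certificate more conservative, but cannot make it unsound.

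## 4 COMPLEXITY BARRIERS

In the *acceptance probability problem*, one is given a Boolean circuit and must estimate, to within $1/4$, the fraction of inputs that it accepts. Sampling solves it at once. No deterministic polynomial-time algorithm is known for $\mathsf{TC}^0$, the constant-depth circuits of majority gates and negations. No deterministic algorithm with time $2^{N^{o(1)}}$ is known for Boolean formulas of size $N$. Algorithms of this kind imply circuit lower bounds (Williams, 2013; Ben-Sasson and Viola, 2014).

**Theorem 4.** *Consider deterministic algorithms for the mean output of a GCN (2) at one node of an undirected, unweighted tree. The features are jointly Gaussian, with variances at most $1$ and arbitrary correlations.*

*(a) **Symmetric normalization.** Suppose that, for every fixed $L$, error $1/10$ is achievable in polynomial time for $L$ layers of the one-channel update $X\mapsto\tanh(S_{\rm sym}X)$. Then the acceptance probability problem for $\mathsf{TC}^0$ circuits of every fixed depth is in deterministic polynomial time.*

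*(b) **ReLU.** The same conclusion follows if, for every fixed `ReLU` GCN with $S_{\rm mean}$, error $\epsilon$ is achievable in time polynomial in the input length and $1/\epsilon$.*

*(c) **Depth.** Suppose that one algorithm achieves error $1/10$ in time $\mathcal I^{2^{o(L)}}$ for $L$ layers of the one-channel update $X\mapsto\tanh(15\,S_{\rm mean}X)$, where $\mathcal I$ is the input length. Then the acceptance probability problem for formulas of size $N$ is in deterministic time $2^{N^{o(1)}}$.*

The proof is in Appendix F. For the network in (c), Theorem 2 gives time $\mathcal I^{2^{O(L)}}$, so its dependence on depth has the same form as the barrier. These statements are reductions from open problems. They do not assert that the algorithms in question cannot exist.

## 5 RELATED WORK

**Uncertainty Propagation.** The setting of this paper is due to Chernikova et al. (2026), who build on the expansions of Zhang and Ching (2025). Wright et al. (2024) give a series for the covariance after one layer. Kuang and Lin (2026) derive exact one-layer moments for several activations. Their multilayer error bound is asymptotic in small noise, and they leave softmax and attention open for their method.

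Wu et al. (2026) match or beat sampling on average over random weights, with proofs for polynomial activations. Their algorithms are much faster than ours, whereas our guarantee holds for every network in the class.

Adams et al. (2026) and Kofnov et al. (2025) give convergent approximations with formal error bounds, based on quantization and partitioning. We know of no bound for those methods that is polynomial in both the dimension and $1/\epsilon$. Characteristic functions have been propagated through `ReLU` units by Pilipovsky et al. (2023) and, for a layer of independent units, by Thompson et al. (2026). Barvinok (2026) approximates Gaussian integrals $\mathbb E e^f$ under zero-freeness conditions, with relative error and in quasi-polynomial time. We obtain additive error and need no such condition.

**Robustness Certification.** Cohen et al. (2019) evaluate their certificate by sampling. Deterministic smoothing is known for specially designed distributions, such as splitting noise for the $L_1$-norm (Levine and Feizi, 2021) and node deletion (Scholten et al., 2022). Corollary 1 keeps the Gaussian distribution.

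**Proof Techniques.** Lemma 1 is the greedy form of Maurey's lemma (Pisier, 1981; Jones, 1992; Barron, 1993), which is closely related to kernel herding (Chen et al., 2010). Gaussian splitting goes back to Gaussian sum filters (Alspach and Sorenson, 1972), and Koehler et al. (2022) treat a few large eigendirections separately in a sampling problem.

Truncation by total level follows the idea of sparse grids (Smolyak, 1963) and resembles robust polynomial composition (Sherstov, 2013). Zhang et al. (2016) use polynomial expansions of $L_1$-bounded networks for learning. Appendix E derandomizes neighbor sampling (Hamilton et al., 2017) by merging and reducing (Matoušek, 1995). What is new here is the level-by-level reduction of Proposition 1, in which frequency, precision and the logarithm of the running time all grow by only a constant factor.

## 6 CONCLUSION

For fixed-depth analytic MPNNs with bounded row sums, Gaussian features of bounded variance and arbitrary correlation can be propagated with guaranteed accuracy and without randomness. The time is nearly linear in the network size and polynomial in $1/\epsilon$. Three questions remain open: whether the exponent can be made independent of the weights, whether the slack $\eta$ can be removed, and whether $S_{\rm sym}$ admits such a scheme on all graphs when the features are independent.

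## A NOTATION AND PRELIMINARIES

The letter $C$ denotes constants that depend only on $\mathcal G$ and may change between occurrences. Put $\Lambda=(\kappa B)^L$.

### A.1 Lipschitz Bounds

Set $P_{ui}=|a_{ui}|$ on level $1$, and $P_{ui}=\kappa\sum_w|a_{uw}|P_{wi}$ on higher levels. By induction,

$$|z_u(x)-z_u(x')|\le\sum_iP_{ui}|x_i-x_i'|,\qquad \sum_iP_{ui}\le\Lambda/\kappa. \tag{6}$$

Thus every unit is $\Lambda$-Lipschitz in the $L_\infty$-norm. Minkowski's inequality gives

$$\|h_u(\boldsymbol\xi)-h_u(\mu)\|_{L^4}\le2\Lambda s. \tag{7}$$

A network can be evaluated at a rational point to error $\delta$ in time polynomial in its encoding length and $\Lambda/\delta$. To do so, evaluate each gate to error $\delta/(L\Lambda)$, and project approximate arguments onto the box when the gate has one.

### A.2 Thinning

**Lemma 1.** *Let $f=\sum_jp_j\varphi_j$ be a finite convex combination, with rational weights, of vectors of norm at most $1$ in a Hilbert space. Suppose that all $\operatorname{Re}\langle\varphi_j,\varphi_{j'}\rangle$ are given to error $1/N$. In time polynomial in $N$ and the length of these data, one can find $j_1,\dots,j_N$ with*

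$$\Big\|f-\frac1N\sum_{t=1}^N\varphi_{j_t}\Big\|\le\frac4{\sqrt N}.$$

*Proof.* Let $e_t=\sum_{t'\le t}(\varphi_{j_{t'}}-f)$ for $t<N$. The number $\operatorname{Re}\langle e_t,\varphi_j-f\rangle$ is a linear combination of Gram entries whose absolute coefficients sum to at most $4t$. Computing it from the approximate entries therefore causes an error of at most $4$.

The $p$-average over $j$ of the computed values is exactly zero. Choose $j_{t+1}$ whose computed value is nonpositive. Then $\|e_{t+1}\|^2\le\|e_t\|^2+8+4$, and so $\|e_N\|^2\le12N$. □

We also apply Lemma 1 to a product $f_1\cdots f_r$ of convex combinations. We thin $f_1$, multiply the result by $f_2$, thin again, and continue. In both of our applications, multiplication by a factor does not increase the norm. The errors then add up to at most

$$4r/\sqrt N. \tag{8}$$

No intermediate sum has more than $N$ times as many terms as the longest factor.

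## B GAUSSIAN SPLITTING

**Lemma 2.** *Let $\gamma=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$ satisfy (3), and let $\pi_i\ge0$ with $\sum_i\pi_i\le1$. Suppose that these data are rational, with encoding length at most $2^K$ for an integer $K\ge1$. In time $2^{CK}$ one can compute Gaussians $\gamma_j=\mathcal N(\mu_j,\Sigma')$, $j=1,\dots,N$, with rational parameters and $\Sigma'_{ii}\le4s^2$, such that the following hold.*

*(i) For every $2^K$-Lipschitz function $F$ with $|F|\le1$, we have $\big|\mathbb E_\gamma F-\frac1N\sum_j\mathbb E_{\gamma_j}F\big|\le2^{-K}$.*

*(ii) For every $j$, we have $\gamma_j\big\{x:\sum_i\pi_i(x_i-\mu_{j,i})^2>16s^2\big\}\le2^{-K}$.*

*Proof.* **Coordinates.** Choose a positive rational diagonal matrix $Q$ with $\pi_i+\frac1{2d}\le Q_{ii}^2\le\pi_i+\frac1d$. Then $\operatorname{tr}(Q\Sigma Q)\le2s^2$.

Compute a rational matrix $U$ with exactly orthogonal columns such that $\|Q\Sigma Q-UU^{\mathsf T}\|\le\delta$. This takes time polynomial in the encoding length and $\log(1/\delta)$. One computes an approximate spectral decomposition, orthogonalizes the nearly orthonormal eigenvectors by rational Gram–Schmidt without normalization, and rescales them by approximate square roots of the eigenvalues.

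The matrix $\tilde\Sigma=Q^{-1}UU^{\mathsf T}Q^{-1}$ satisfies $\|\Sigma-\tilde\Sigma\|\le2d\delta$. Since $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|\le\|\Sigma-\tilde\Sigma\|^{1/2}$, the two Gaussians can be coupled at expected distance at most $d\sqrt{2\delta}$. Take $\delta=2^{-CK}$. At a cost of $2^{-K-1}$ in (i), we may then assume that

$$\boldsymbol\xi=\mu+Q^{-1}UZ,\qquad Z\sim\mathcal N(0,I_d).$$

We also have $\tilde\Sigma_{ii}\le4s^2$. The squared column norms $\lambda_1\ge\dots\ge\lambda_d$ of $U$ sum to at most $3s^2$.

**Components.** Let $\theta=s^2/K$, and let $r\le3K$ be the number of $\lambda_i$ exceeding $\theta$. For $i\le r$, choose a power of two $\tau_i<1$ with $\theta/4<\tau_i^2\lambda_i\le\theta$. For $i>r$, put $\tau_i=1$. Using $x\le e^x$,

$$\prod_{i\le r}\tau_i^{-2}\le4^r\exp\Big(\sum_i\lambda_i/\theta\Big)\le2^{CK}. \tag{9}$$

Each component will be the law of $\mu+Q^{-1}UZ$ when $Z\sim\mathcal N(y,\operatorname{diag}(\tau_i^2))$, for some rational $y\in\mathbb R^r\times\{0\}$. The common covariance satisfies $\Sigma'\preceq\tilde\Sigma$.

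Under a component, the quadratic form in (ii) is at most $\sum_i\lambda_i\tau_i^2Z_i'^2$, where $Z'$ is standard Gaussian. The square root of this sum is $\sqrt\theta$-Lipschitz in $Z'$ and has mean at most $2s$. By Gaussian concentration, it exceeds $4s$ with probability at most $e^{-2s^2/\theta}=e^{-2K}$. This proves (ii).

**Centers.** If $r=0$, one component suffices. Otherwise we approximate the standard density $p$ on $\mathbb R^r$ by a mixture.

Let $\psi_{\tau,y}\in L^2(\mathbb R)$ be the $\mathcal N(y,\tau^2)$ density multiplied by $(2\sqrt\pi\,\tau)^{1/2}$. Then

$$\langle\psi_{\tau,y},\psi_{\tau,y'}\rangle=e^{-(y-y')^2/4\tau^2},\qquad \|\psi_{\tau,y}-\psi_{\tau,y'}\|\le|y-y'|/\tau.$$

The standard normal density, multiplied by the same factor, is the average of $\psi_{\tau,y}$ over $y\sim\mathcal N(0,1-\tau^2)$. Replace this mixing law by a finitely supported rational one within $W_1$-distance $\tau/\sqrt N$. This uses $\mathrm{poly}(N/\tau)$ atoms and changes the average by at most $1/\sqrt N$.

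Thin the tensor product of the resulting $r$ convex combinations as in (8). The Gram entries are explicit, and tensoring with a vector of norm at most $1$ does not increase norms. Undoing the normalization and using (9), we get an equally weighted mixture $\tilde p$ of $N$ components with

$$\|p-\tilde p\|_{L^2}\le2^{CK}\cdot5r/\sqrt N.$$

Both $p$ and $\tilde p$ are probability densities, and $(p-\tilde p)_+\le p^{1/2}|p-\tilde p|^{1/2}$. Hölder's inequality gives

$$\|p-\tilde p\|_{L^1}=2\int(p-\tilde p)_+\le2\Big(\int p^{2/3}\Big)^{3/4}\|p-\tilde p\|_{L^2}^{1/2}\le C^r\|p-\tilde p\|_{L^2}^{1/2}.$$

For $N=2^{CK}$ with $C$ large enough, this is at most $2^{-K-1}$. This proves (i). □

## C TRIGONOMETRIC EXPANSION OF A GATE

An *atom* in the variables $z$ is a function $\iota\exp(\mathrm i(\alpha+\langle\theta,z\rangle))$, where $\iota\in\{\pm1,\pm\mathrm i\}$ and $\alpha,\theta$ are rational. A *trigonometric sum* is a finite combination of atoms with nonnegative rational coefficients. Its *mass* is the sum of the coefficients, and its *bandwidth* is the largest $|\theta|$.

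When sums are multiplied, masses multiply and bandwidths at most add. At real arguments, a sum is bounded by its mass.

**Lemma 3.** *Let $g\in\mathcal G$, let $c\in\Omega$ be rational, and let $\delta\in(0,1/2]$. In time polynomial in $1/\delta$ and the length of $c$, one can compute a trigonometric sum $p$ with*

$$|g(z)-g(c)-p(z)|\le\delta\,(1+|z-c|^2)\qquad\text{for all }z\in\Omega. \tag{10}$$

*Its mass and number of terms are at most $\delta^{-C}$, and its bandwidth is at most $C\log(1/\delta)$.*

*For an arbitrary analytic gate on $\mathbb R^q$, put $\chi=\kappa/(\rho\delta)$. Then the bounds are $\chi^{C_q}$ and $C_q\rho^{-1}\log\chi$, where $C_q$ depends only on $q$. The construction uses $\chi^{C_q}$ evaluations of $g$ to error $\chi^{-C_q}$.*

*Proof.* Let $\Omega=\mathbb R^q$. Put $T=\lceil\kappa/\delta\rceil$ and

$$G(t)=g\big(c+T\sin(t/T)\big)-g(c),$$

with the sine applied coordinatewise. For real $x$ we have $|T\sin(x/T)-x|\le x^2/(2T)$. Hence $G(t)$ is within $\delta|t|^2$ of $g(c+t)-g(c)$ for real $t$.

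The function $G$ has period $2\pi T$ in each variable. If $|\operatorname{Im}t_j|\le\rho/2$ for all $j$, then $|\operatorname{Im}T\sin(t_j/T)|\le T\sinh(\rho/2T)<\rho$. So $G$ is holomorphic near this closed strip, and $|G|\le2\kappa qT$ on it. Shifting contours bounds the Fourier coefficient at $\theta\in T^{-1}\mathbb Z^q$ by $2\kappa qT\,e^{-\rho|\theta|/2}$.

The coefficients with $|\theta|>\Theta$ therefore sum in absolute value to at most

$$2\kappa qT\,(1+8T/\rho)^q\,e^{-\rho\Theta/4}.$$

This is at most $\delta/2$ for $\Theta=C_q\rho^{-1}\log\chi$. At most $(2T\Theta+1)^q$ coefficients remain. Since $G$ is $\kappa$-Lipschitz, Riemann sums compute them to total error $\delta/2$ within the stated cost. Split each coefficient into real and imaginary parts, and substitute $t=z-c$.

Now let $\Omega$ be a box, and fix an integer $\lambda$ with $\Omega\subset(-\lambda,\lambda)^q$. The map $y=\sin(z/\lambda)$ sends $\Omega$ onto a compact box in $(-1,1)^q$. The function $g(\lambda\arcsin y)-g(c)$ is holomorphic near that box, so its tensor Chebyshev coefficients decay geometrically.

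Truncating at degree $C\log(1/\delta)$ gives uniform error $\delta/2$. A Chebyshev polynomial of degree $j$ on a fixed interval has monomial coefficients of total size at most $C^j$. The truncation thus has monomial coefficients of total size at most $\delta^{-C}$, and Riemann sums compute them to total error $\delta/2$. Finally, a monomial of degree $j$ in the sines is a trigonometric sum with $2^j$ terms, mass $1$, and bandwidth at most $j$. □

## D CHARACTERISTIC FUNCTION PROPAGATION

Let $\mathrm{CF}(l,k,s)$ be the problem of computing $\mathbb E\exp(\mathrm i\langle\omega,h^{(l)}(\boldsymbol\xi)\rangle)$ to error $2^{-k}$, given that $|\omega|\le k$, the encoding length is at most $2^k$, and the variances are at most $s^2$.

**Proposition 1.** *For $1\le l\le L$, there is an integer $A_*\le CB\Lambda^2s^2$ such that $\mathrm{CF}(l,k,s)$ can be solved deterministically in time $2^{A_*k}$ with an oracle for $\mathrm{CF}(l-1,A_*k,2s)$.*

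*Proof.* Write $F=\exp(\mathrm i\langle\omega,h^{(l)}\rangle)$ and $\epsilon_0=2^{-k-3}$. We use integers

$$R=C_1\Lambda^2s^2,\qquad J=(2R+4)k,\qquad K=C_2J.$$

The constant $C_1$ is fixed in Step 2, and does not depend on $C_2$. The constant $C_2$ is fixed afterwards, in Step 3.

**Step 1: Splitting.** Put $\pi_i=(k\Lambda)^{-1}\sum_u|\omega_u|P_{ui}$. By (6), $\sum_i\pi_i\le1$ and $F$ is $k\Lambda$-Lipschitz. For $C_2$ large, Lemma 2 applies with parameter $K$. Up to an error $2^{-K}\le\epsilon_0$, it reduces the problem to computing $\mathbb E_{\gamma_j}F$ for each component.

Fix a component $\gamma_j$. Let $\mathcal E$ be the event $\sum_i\pi_i(x_i-\mu_{j,i})^2\le16s^2$, so that $\gamma_j(\mathcal E^c)\le2^{-K}$.

For each unit $u$ on level $l$, compute a rational $c_u$ in the domain of $g_u$ with $|c_u-z_u(\mu_j)|\le1$. By (6) and the Cauchy–Schwarz inequality,

$$|z_u(x)-c_u|^2\le2+2\Lambda\sum_iP_{ui}(x_i-\mu_{j,i})^2.$$

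Therefore, on $\mathcal E$,

$$\sum_u|\omega_u|\big(1+|z_u-c_u|^2\big)\le35\Lambda^2s^2k. \tag{11}$$

**Step 2: Expansion.** For $r\ge1$, let $p_{u,r}$ be given by Lemma 3 for $g_u$, $c_u$ and $\delta=4^{-r}$. Put $p_{u,0}=0$ and

$$H_r=\sum_u\omega_u\,(p_{u,r}-p_{u,r-1})(z_u),\qquad \alpha_0=\sum_u\omega_ug_u(c_u).$$

By (10), $\sum_{r\ge1}H_r=\langle\omega,h^{(l)}\rangle-\alpha_0$ at every input. Also,

$$|(p_{u,r}-p_{u,r-1})(z)|\le C4^{-r}(1+|z-c_u|^2).$$

For $r=1$ this uses $|g_u(z)-g_u(c_u)|\le\kappa|z-c_u|$. Together with (11), a suitable choice of $C_1$ gives

$$\sum_{r\ge1}2^r|H_r|\le Rk\qquad\text{on }\mathcal E. \tag{12}$$

Fix an input in $\mathcal E$ and consider

$$\Psi(\zeta)=\exp\Big(\mathrm i\sum_{r\ge1}\zeta^rH_r\Big).$$

By (12), $\Psi$ is holomorphic and bounded by $e^{Rk}$ for $|\zeta|<2$. By Cauchy's estimate, its coefficient of $\zeta^t$ has modulus at most $e^{Rk}2^{-t}$. We have $\Psi(1)=e^{-\mathrm i\alpha_0}F$. The coefficients of degree at most $J$ sum to

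$$\Psi_J=\sum_{t=0}^{J}\frac{\mathrm i^t}{t!}\sum_{\substack{r_1,\dots,r_t\ge1\\ r_1+\dots+r_t\le J}}H_{r_1}\cdots H_{r_t}. \tag{13}$$

Consequently,

$$|e^{-\mathrm i\alpha_0}F-\Psi_J|\le e^{Rk}2^{-J}\le2^{-4k}\le\epsilon_0\qquad\text{on }\mathcal E. \tag{14}$$

**Step 3: The exceptional event.** Formula (13) defines $\Psi_J$ at every input. Substituting (1) turns $H_r$ into a trigonometric sum in the variables $h^{(l-1)}$. It has at most $2^{k+Cr}$ terms, mass at most $k2^{Cr}$, and bandwidth at most $CBr$.

There are $2^J$ tuples in (13), including the empty one. The term for a tuple of length $t$ has mass at most $(k^t/t!)\,2^{CJ}\le e^k2^{CJ}$. Hence $\Psi_J$ has total mass at most some $\Gamma=2^{CJ}$, and $|\Psi_J|\le\Gamma$ everywhere.

Neither $J$ nor $\Gamma$ depends on $K$. We may therefore choose $C_2$ so large that $(1+\Gamma)2^{-K}\le\epsilon_0$. With (14), this gives

$$\big|e^{-\mathrm i\alpha_0}\mathbb E_{\gamma_j}F-\mathbb E_{\gamma_j}\Psi_J\big|\le2\epsilon_0.$$

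**Step 4: Thinning.** Treat the $2^J$ products in (13) separately, discarding those with a factor of mass zero. Divide each factor by its mass. It becomes a convex combination of atoms, and so is bounded by $1$ pointwise. Multiplication by it does not increase the norm of $L^2(\gamma_j)$.

Thin each product in $L^2(\gamma_j)$ as in (8), with $N=\lceil(4J\Gamma/\epsilon_0)^2\rceil\le2^{CJ}$. Restoring the masses gives a sum $\tilde\Psi$ with at most $2^JN$ terms and mass at most $\Gamma$. It satisfies $\|\tilde\Psi-\Psi_J\|_{L^2(\gamma_j)}\le\epsilon_0$.

Every atom that occurs has bandwidth at most $CBJ$. The Gram entry of two atoms $\varphi,\varphi'$ is $\mathbb E_{\gamma_j}[\varphi\overline{\varphi'}]$, and $\varphi\overline{\varphi'}$ is again an atom in $h^{(l-1)}$. Up to a known phase, this entry is a value of the characteristic function of level $l-1$ under $\gamma_j$.

The frequency in such a query has norm at most $CBJ$, the required accuracy is $2^{-CJ}$, and the encoding length is at most $2^{CK}$. The oracle for $\mathrm{CF}(l-1,A_*k,2s)$ answers it when $A_*$ is a sufficiently large constant multiple of $BR$.

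**Step 5: Evaluation.** The same oracle evaluates the expectation of each atom of $\tilde\Psi$ to error $\epsilon_0/\Gamma$. We sum the results and multiply by $e^{\mathrm i\alpha_0}$, computed to error $\epsilon_0$. The quantity multiplied has modulus at most $2$, so the phase error costs at most $2\epsilon_0$. Finally, we average over the components.

The errors are $\epsilon_0$ for splitting, $2\epsilon_0$ for the expansion, $\epsilon_0$ for thinning, and $3\epsilon_0$ for evaluation. Their total is less than $2^{-k}$. There are at most $2^{CK}$ components, and each takes time $2^{CK}$ outside the oracle. □

*Proof of Theorem 1.* Replace $k$ by $k+\lceil\log_2\mathcal I\rceil$, so that the input is an instance of $\mathrm{CF}(L,k,s)$. On level $0$, the answer is

$$\exp\big(\mathrm i\langle\omega,\mu\rangle-\tfrac12\omega^{\mathsf T}\Sigma\omega\big),$$

so $\mathrm{CF}(0,k',s')$ takes time $2^{Ck'}$.

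Apply Proposition 1 $L$ times. The bound on standard deviations never exceeds $2^Ls$. Each factor $A_*$ is thus at most $\bar A=CB\Lambda^24^Ls^2=(2+B+s)^{O(L)}$. The logarithm of the total time is at most $C(\bar A+\dots+\bar A^L)k$, which gives (4).

Suppose that all gates are bounded. On levels $l\ge2$ we then have $|z_u(x)-z_u(\mu)|\le CB$ for every $x$. No splitting is needed, and (12) holds everywhere with $R=CB^2$. On level $1$, we apply Proposition 1 to a network of depth one, for which $\Lambda=\kappa B$. Every factor $A_*$ is now at most $CB^3s^2$, and $a=(2+B+s)^{O(L)}$. □

## E MOMENTS AND CERTIFIED ROBUSTNESS

*Proof of Theorem 2.* **Moments in polynomial time.** For each unit $w$, compute an integer $c_w$ within $1$ of $h_w(\mu)$. Let $Y$ be one centered unit $h_w-c_w$, or the sum of two such units on the same level. By (7), $\|Y\|_{L^4}\le M$, where $M=C\Lambda s$. For $0<t\le1$, Taylor's formula gives

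$$\Big|\frac{\mathbb E\sin(tY)}t-\mathbb EY\Big|\le\frac{t^2M^3}6,\qquad \Big|\frac{2(1-\mathbb E\cos(tY))}{t^2}-\mathbb EY^2\Big|\le\frac{t^2M^4}{12}.$$

Take $t=\delta/(CM^3)$ and use Theorem 1 with $k=O(\log(M/\delta))$. By polarization, we obtain means, covariances and inner products of centered units to error $\delta$. The time is $(\mathcal I M/\delta)^{O(a)}$. Here $\mathcal I$ need only encode the ancestors of the units involved and the corresponding entries of $\mu$ and $\Sigma$.

**Thinning neighborhoods.** We construct, level by level, a network $\tilde h$ with the same gates and row bound, in which each unit has at most $qN$ incoming connections. Suppose that levels below $l$ are finished. Two units on level $l-1$ then have at most $2L(qN)^L$ ancestors. By the previous paragraph, their centered inner product can be computed in a time that depends on $m$ only through $\beta$.

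Consider one coordinate $b+\sum_wa_w\tilde h_w$ of the pre-activation of a unit on level $l$. Write it as

$$b+\sum_wa_wc_w+M\sum_w|a_w|\,\varphi_w,\qquad \varphi_w=\operatorname{sign}(a_w)\,\frac{\tilde h_w-c_w}{M}.$$

Here $c_w$ is an integer within $1$ of $\tilde h_w(\mu)$. If the unit has a box gate, take $c_w=0$ instead; the $\tilde h_w$ involved are then bounded by $C$, and their inner products follow from their means and covariances. In both cases $\|\varphi_w\|_{L^2}\le1$.

Place the terms of the last sum at the leaves of a balanced binary tree, which has depth at most $\beta$. At each internal vertex, merge the lists of the two children. Use Lemma 1 to reduce the merged list to $N$ equally weighted terms with the same total weight.

A vertex of total weight $w_0$ contributes $L^2$ error at most $4Mw_0/\sqrt N$. At any one depth, the weights sum to at most $B$ over all coordinates of the unit. The new pre-activation therefore differs from the old one by at most $4MB\beta/\sqrt N$ in $L^2$. The row bound is preserved, and convex combinations remain convex combinations. The new coefficients and biases have $O(\beta+\log(N\Lambda))$ bits.

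**Error and time.** Let $e_l$ be the largest value of $\|h_u-\tilde h_u\|_{L^2}$ on level $l$. Then

$$e_l\le\kappa B\big(e_{l-1}+4M\beta/\sqrt N\big),\qquad\text{so}\qquad e_l\le4L\Lambda M\beta/\sqrt N. \tag{15}$$

Means change by at most $e_l$, and covariances by at most $2Me_l$. With $N=\lceil(16L\Lambda M^2\beta/\epsilon)^2\rceil$, both changes are at most $\epsilon/2$.

Lemma 1 is used at most $qm$ times, each time with $O(N^2)$ inner products. Each inner product, and each final query to error $\epsilon/2$, is computed on the ancestors of at most two units of $\tilde h$. The resulting exponent of $\beta/\epsilon$ exceeds the exponent of Theorem 1 by a factor polynomial in $L$ and $\log(2+B+s)$. It therefore satisfies the same bounds. □

*Proof of Theorem 3.* Let $Y\in\mathbb R^{q'}$ be the vector of pairwise margins, where $q'$ is one less than the number of classes. Put $\epsilon'=\epsilon/8$. Constants in this proof may depend on all the fixed parameters.

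Choose a rational $\tau$ of order $\eta/\sqrt{\log(1/\epsilon')}$ such that $q'\,\Phi(-\eta/2\tau)\le\epsilon'$. Define

$$F(z)=\prod_{y=1}^{q'}\Phi\Big(\frac{z_y-t-\eta/2}{\tau}\Big).$$

Then $0\le F\le1$. Moreover, $F\le\epsilon'$ if $\min_yz_y\le t$, and $F\ge1-\epsilon'$ if $\min_yz_y>t+\eta$. Hence

$$\mathbb P(M_v>t+\eta)-\epsilon'\le\mathbb EF(Y)\le\mathbb P(M_v>t)+\epsilon'. \tag{16}$$

On real arguments, $F$ is $1/\tau$-Lipschitz. By (15), preprocessing with $N=\mathrm{poly}(\beta/\epsilon)$ gives a thinned network whose margins $\tilde Y$ satisfy $|\mathbb EF(Y)-\mathbb EF(\tilde Y)|\le\epsilon'$. This holds for all $v$, $y^\star$ and $t$ at once.

Both $|\Phi(x+\mathrm iy)|$ and $|\Phi'(x+\mathrm iy)|$ are at most $e^{y^2/2}$. So $F$ is an analytic gate with

$$\rho=\eta,\qquad \kappa=\big\lceil\tau^{-1}e^{q'\eta^2/2\tau^2}\big\rceil=\epsilon^{-O(1)}.$$

Let $c$ be a rational point within distance $1$ of $\tilde Y(\mu)$. By (7), $\mathbb E(1+|\tilde Y-c|^2)=O(1)$. The second part of Lemma 3 then gives a trigonometric sum $p$ with $\mathbb E|F(\tilde Y)-F(c)-p(\tilde Y)|\le\epsilon'$. Its mass and number of terms are $\epsilon^{-O(1)}$, and its bandwidth is $O(\log(1/\epsilon))$.

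Apply Theorem 1, with $k=O(\log(1/\epsilon))$, to each atom of $p$ on the ancestors of the logits of $v$ in the thinned network. This evaluates $F(c)+\mathbb Ep(\tilde Y)$ to error $\epsilon'$. The real part of the result is within $3\epsilon'$ of $\mathbb EF(Y)$. Subtract $4\epsilon'$ to obtain $\underline p$. Then (16) gives (5). □

*Proof of Corollary 1.* Each pairwise margin is $\sqrt2\,\bar C$-Lipschitz. On the event $M_v>t$, all pairwise margins remain positive under the perturbations in (i).

For (ii), we use Theorem 1 of Cohen et al. (2019). It implies that a class with probability at least $\underline p>1/2$ under $\mathcal N(x,I)$ remains the most probable class under $\mathcal N(x+\Delta',I)$ whenever $\|\Delta'\|<\Phi^{-1}(\underline p)$. Apply it after the change of variables $x\mapsto\Sigma^{-1/2}x$. □

## F COMPLEXITY BARRIERS

*Proof of Theorem 4.* Encode truth values by $\pm1$. A *tree formula* is a rooted tree with the following properties.

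- All leaves have height $0$ and are labeled by literals or constants.
- Nodes of height $1$ have one child.
- All nodes of a given height $l\ge2$ have the same odd number of children, and compute their majority.

A constant-depth majority circuit can be converted in polynomial time to a tree formula of constant height. To do so, unfold the circuit, break ties with constants, move negations to the leaves by self-duality, and pad with constant subtrees. Let $N\ge20$ bound the number of variables and all fan-ins.

Let $Z_i$ be independent standard Gaussians. Give a leaf labeled $\pm x_i$ the feature $\pm Z_i$, a constant leaf its constant, and every internal node the feature $0$. With probability at least $1-1/N$, all $|Z_i|\ge N^{-2}$. We work on this event, and take $\operatorname{sign}(Z_i)$ as the Boolean input.

Each scalar update below sends $0$ to $0$. By induction, after $l$ layers all nodes of height greater than $l$ have value $0$. Thus, in layer $l$, a node of height $l$ receives nonzero contributions only from its children.

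In each case we show that the normalized root value always lies in $[-1,1]$, and is within $1/20$ of the formula's value on our event. Its mean is then within $1/20+2/N$ of $2p-1$, where $p$ is the acceptance probability. An estimate of this mean to error $1/10$ determines $p$ to within $1/4$.

**(a)** Working upward, replace each child subtree of a node of height $l$ by $R_l$ copies with identical features. Let $d_l$ be one plus the degree at height $l$. Then $d_0=2$ and $d_l\le3NR_l$. Choose $R_l=3N^7d_{l-1}$. At constant height, the resulting tree has polynomial size.

Under $S_{\rm sym}$, the copies of one original child have total weight

$$\frac{R_l}{\sqrt{d_ld_{l-1}}}\ge N^3.$$

At height $1$, the pre-activation therefore has the correct sign and magnitude at least $N$. Its `tanh` is within $1/(2N)$ of the correct truth value. If all original children of a node have this accuracy, their sum has the correct sign and magnitude at least $1/2$. So the accuracy passes to the node, and by induction to the root.

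**(b)** Put $c_0=N^{-2}$ and $c_l=c_{l-1}/(N+2)$. Add $L$ deterministic channels that hold $c_1,\dots,c_L$ at every node. Both $S_{\rm mean}$ and `ReLU` preserve them. In layer $l$, apply to the neighborhood mean $z$ of the current values the map

$$\operatorname{ReLU}(z+c_l)-\operatorname{ReLU}(z-c_l)-c_l,$$

which clips $z$ to $[-c_l,c_l]$. Two further channels hold the two `ReLU` terms, and the linear combination is absorbed into the next weight matrix. This is a GCN with $L+2$ channels whose weights lie in $\{0,\pm1\}$ and depend only on $L$.

Closed neighborhoods have at most $N+2$ nodes. By induction, a node of height $l$ takes exactly $c_l$ times its truth value in layer $l$. We normalize the root value by $c_L$. Estimating the output channels to error $c_L/30=1/\mathrm{poly}(N)$ suffices.

**(c)** By Spira (1971), a formula of size $N$ can be converted in polynomial time to one of depth $O(\log N)$ over binary AND, binary OR, and negation. AND and OR are majorities of three inputs, one of which is constant. This gives a tree formula of polynomial size with fan-in $3$. Lengthen the edge at each leaf to a path with $\lceil2\log_2N\rceil+1$ internal nodes.

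Along a path, the update is $x\mapsto\tanh(5x)$. By concavity, $\tanh(5x)\ge\min\{2x,0.95\}$ for $x\ge0$. So the top of each path is within $1/20$ of the correct truth value.

At a majority node, the sum of the children has the correct sign and magnitude at least $0.85$. It is multiplied by at least $15/5=3$, and $\tanh(2.55)>0.95$. The accuracy is therefore maintained up to the root. Since $L=O(\log N)$ and $\mathcal I=\mathrm{poly}(N)$, time $\mathcal I^{2^{o(L)}}$ is $2^{N^{o(1)}}$. □
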